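# The Cost of the Wrong Alphabet in a Class of Non-Linearly Solvable Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Connelly and Zeger constructed networks that are solvable over some alphabet sizes and not over others. We ask how badly these networks fail over the other sizes. For their networks $\mathcal N_1$, $\mathcal N_2$, and $\mathcal N_3$, the solvable sizes are determined exactly. The least error probability over an alphabet of size $q$, among all codes, is shown to be within network-dependent constant factors of $d/q$, where $d$ is the distance from $q$ to the nearest solvable size.

If zero error is required, the edge alphabet must be enlarged. For $\mathcal N_2(m,w)$, rounding up to the next solvable size is shown to be exactly optimal whenever that size is at most $(1+c)q$, where $c>0$ is an absolute constant. This covers all sufficiently large $q$, unless $w=1$ and $m$ is a prime power.

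For $k\ge w\ge2$, a disjoint union of $k$ of these networks has capacity one, is not solvable, and needs at least $q^{\theta-o(1)}$ spare edge symbols, where $\theta=\frac{k-w}{w(k-1)}$. This exponent is best possible.

## 1 Introduction

We use the network model of Connelly and Zeger [6]. Messages originate at the sources of a finite directed acyclic multigraph. Each edge carries a function of whatever is available at its tail, and each receiver tries to reconstruct specified messages. Codes are never assumed to be linear.

For integers $n\ge q\ge1$, a *$\langle q,n\rangle$ code* is one in which every message lies in a set of size $q$ and every edge carries one symbol from a set of size $n$. Thus a $(k,k')$ fractional code over an alphabet $\mathcal A$ is a $\langle|\mathcal A|^k,|\mathcal A|^{k'}\rangle$ code. The *error probability* of a code is the probability that some receiver is wrong, when the messages are independent and uniform. A *solution* is a code with error probability zero.

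For a network $\mathcal N$, let $S(\mathcal N)$ be the set of $q$ for which a $\langle q,q\rangle$ solution exists. We call its elements the *solvable sizes*, and we include the trivial size $1$. There are two natural ways to measure the failure of $\mathcal N$ at a size $q$:

- $\varepsilon(\mathcal N,q)$ is the least error probability of a $\langle q,q\rangle$ code.
- $r(\mathcal N,q)$ is the least $r\ge0$ for which a $\langle q,q+r\rangle$ solution exists. We call it the number of *spare symbols* needed.

We will compare these with the arithmetic quantities
$$d(\mathcal N,q)=\min\{|s-q|:s\in S(\mathcal N)\},\qquad d^+(\mathcal N,q)=\min\{s-q:s\in S(\mathcal N),\ s\ge q\}.$$
Rounding up to the next solvable size gives $r\le d^+$. The question studied here is whether, for the networks of [6], any code does better than borrowing a solution from a nearby size.

### 1.1 Previous work

Dougherty, Freiling, and Zeger found a solvable network with no linear solution [9]. Connelly and Zeger [6] gave an infinite family $\mathcal N_4(m)$ of such networks, with $m$ composite, assembled from networks $\mathcal N_1(m)$, $\mathcal N_2(m,w)$, and $\mathcal N_3(m_1,m_2)$. Their results determine the solvable sizes of $\mathcal N_1$, but only partly determine those of $\mathcal N_2$ and $\mathcal N_3$. For example, they show that $\mathcal N_2(m,w)$ is solvable at size $mw$ and at no nontrivial size coprime to $m$. Later work on such characteristic-dependent behavior includes [7, 8, 21], which concern linear codes.

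The impossibility proofs for general codes in [6] rest on *Property $P(m)$*: every solution of a certain building block is, after relabeling, addition in an Abelian group. This property comes from [10] and from Yuan and Kan [20]. Matúš [15] proved related results for matroids. Property $P(m)$ assumes zero error and equal message and edge alphabets. It therefore yields $r\ge1$ and $\varepsilon>0$ at an unsolvable size, but does not give the order of either quantity. In particular, the network of [10] that has capacity one and no solution was shown to fail only in this qualitative sense.

Rasala Lehman and Lehman [16] showed that operating slightly below capacity can greatly reduce the alphabet size needed. Schwartz and Médard [19] gave codes for certain networks that use a constant number of extra digits per edge. Langberg and Effros [13] compared zero error with vanishing error at the level of rates. Li [14] proved that solvability is undecidable. The closest precedent we know for counting spare symbols is in secret sharing, where Beimel and Livne [2] proved that a Vámos access structure with $q$ secrets needs $q+\Omega(\sqrt q)$ share values.

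Our first lemma belongs to a known family of stability results, which includes the linearity test of Blum, Luby, and Rubinfeld [4]. Its nearest relative is Levi's theorem that an almost associative Latin square is close to a group of nearly the same order (see the introduction of Gowers and Long [11]). Its proof forms a group from clusters of approximate symmetries, a device used by Kun and Thom [12]. Such results locate the order of the group only approximately, so the exact statements below need a further argument.

Section 5 pairs Minkowski's theorem with the Subspace Theorem. This pairing is standard in the study of $S$-parts of integers (see Bugeaud, Evertse, and Győry [5]).

### 1.2 Our contributions

The main structural result is Lemma 2.2. Suppose the building block of [6] has a $\langle q,n\rangle$ solution with $n\le(1+c)q$. Then there is an Abelian group of order *between $q$ and $n$* that describes the block's outputs exactly on a large, explicitly structured set of inputs. The constant $c>0$ does not depend on the size of the block. We do not compute $c$, but Example 4.5 shows that it must be less than $1/2$.

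Table 1 lists the consequences. We write $[q]_m$ for the largest divisor of $q$ all of whose prime factors divide $m$. The network $\mathcal N_5(k,w)$ is the disjoint union of the networks $\mathcal N_2(p,w)$ over the first $k$ primes $p$. To our knowledge, Theorem 5.3 gives the first matching upper and lower exponents for the overhead of a network whose capacity is not achievable.

| Network | Property | Location |
|---|---|---|
| $\mathcal N_2(m,w)$ | Solvable at size $q$ iff $[q]_m^w\ge q$ | Theorem 4.1 |
| $\mathcal N_3(m_1,m_2)$ | Solvable at size $q$ iff $\gcd(q,m_1)\gcd(q,m_2)\le q$ | Theorem 4.1 |
| $\mathcal N_2(m,w)$ | $\min\{d^+,cq\}\le r\le\min\{d^+,3q\}$ | Theorem 4.3 |
| $\mathcal N_1,\mathcal N_2,\mathcal N_3$ | $\varepsilon=\Theta(d/q)$ for each fixed network | Theorem 4.6 |
| $\mathcal N_4(m)$ | Exact set of solvable sizes | Corollary 4.8 |
| $\mathcal N_5(k,w)$, $k\ge w\ge2$ | $r$ and $q\varepsilon$ have lower exponent $\frac{k-w}{w(k-1)}$ and upper exponent $\frac1w$ | Theorem 5.3 |
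| $\mathcal N_5(2,1)$ | The fastest decay of $r/q$ and $\varepsilon$ is given by the irrationality exponent of $\log_23$ | Theorem 5.4 |

*Table 1: Summary of results.*

Section 2 treats the building block, and Section 3 treats blocks joined along one message. Sections 4 and 5 give the applications, and Section 6 lists open questions. Theorems are proved where they are stated, and lemmas are proved in the Appendix.

### 1.3 Preliminaries

Constants in $O$, $\Omega$, and $\Theta$ may depend on the network unless stated otherwise, but never on $q$. The distance from a real number $t$ to the nearest integer is $\|t\|$.

**Remark 1.1.** A solution remains a solution if the message alphabet is shrunk or the edge alphabet is enlarged. The Cartesian product of a $\langle q,n\rangle$ solution and a $\langle q',n'\rangle$ solution is a $\langle qq',nn'\rangle$ solution. For a disjoint union of networks, $r$ is the maximum of its values on the components, and $\varepsilon$ lies between the maximum and the sum of its values on the components.

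**Remark 1.2.** If two or more subsets of a finite Abelian group each contain more than half of the group, then their sumset is the whole group.

**Definition 1.3.** A map $f:A\to B$ of finite sets is a *$\delta$-bijection* if $|f(A)|\ge(1-\delta)\max\{|A|,|B|\}$.

Such a map sends the uniform distribution to a distribution within total variation distance $\delta$ of uniform. It has at least $2|f(A)|-|A|\ge(1-2\delta)\max\{|A|,|B|\}$ singleton fibers.

Section 5 uses the following form of the $p$-adic Subspace Theorem, in which $|p|_p=1/p$.

**Theorem 1.4** (Schlickewei [18]; see also [3]). *Let $t\ge2$ and $\eta>0$, and let $\Sigma$ consist of $\infty$ and finitely many primes. For each $v\in\Sigma$, let $L_{v,1},\dots,L_{v,t}$ be linearly independent rational linear forms in $t$ variables. Then the nonzero $y\in\mathbf Z^t$ with*
$$\prod_{v\in\Sigma}\prod_{i=1}^t|L_{v,i}(y)|_v\le\Big(\max_i|y_i|\Big)^{-\eta}$$
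*lie in finitely many proper subspaces of $\mathbf Q^t$.*

## 2 The network $\mathcal N_0(m)$

For $m\ge2$, the block $B(m)$ of [6] has inputs $x_0,\dots,x_m$ and coded edge symbols $e,e_0,\dots,e_m$. The symbol $e$ is a function of all the inputs, and $e_i$ is a function of all the inputs except $x_i$. For each $i$, a receiver $R_i$ must recover $x_i$ as $\psi_i(e,e_i)$, for some decoding function $\psi_i$. Every other edge leaves a node with a single input, and we may assume that it forwards that input. The network $\mathcal N_0(m)$ is one block whose inputs are distinct messages.

The next two lemmas extend Property $P(m)$, first to codes with errors and then to solutions with spare symbols.

**Lemma 2.1.** *For each $m\ge2$ there is a constant $C_m$ with the following property. Suppose a $\langle q,q\rangle$ code for $\mathcal N_0(m)$ over a set $A$ has error probability at most $\epsilon$, where $0\le\epsilon\le1/C_m$. Then there are an Abelian group $G$ with $\big||G|-q\big|\le C_m\epsilon q$, and $C_m\epsilon$-bijections $\sigma,\sigma_i,\pi_i:A\to G$, such that with probability at least $1-C_m\epsilon$,*
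$$\sigma(e)=\sum_j\pi_j(x_j)\quad\text{and}\quad\sigma_i(e_i)=\sum_{j\ne i}\pi_j(x_j)\qquad(i=0,\dots,m).$$

**Lemma 2.2.** *There is an absolute constant $c\in(0,0.01]$ with the following property. Let $m\ge2$ and $q\le n\le(1+c)q$. Consider a $\langle q,n\rangle$ solution of $\mathcal N_0(m)$ with message alphabet $X$ and edge alphabet $E$. Then there are an Abelian group $G$ with*
$$q\le|G|\le n,$$
*injections $\pi_j:X\to G$, surjections $\sigma_i:E\to G$, and sets $Y_j\subseteq X$ with $|Y_j|\ge0.99q$, such that for each $i$,*
$$\sigma_i(e_i)=\sum_{j\ne i}\pi_j(x_j)\tag{1}$$
*whenever $x_j\in Y_j$ for all but at most one of the indices $j\ne i$.*

From now on, $c$ denotes this constant. The one unrestricted input in (1) will let us apply the lemma to every value of a shared message.

## 3 Star networks

The networks $\mathcal N_1$, $\mathcal N_2$, and $\mathcal N_3$ can be treated together.

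**Definition 3.1.** A *star network* consists of $w\ge1$ blocks that share a message $z$ as their $0$th input, and one further receiver $R_z$ that demands $z$. The other inputs of each block are messages private to that block. Each block has a parameter $m\ge2$ and one of the following two types. The table also assigns to each block a subgroup $H(G)$ of any Abelian group $G$, and a function $\kappa$.

| Type | Block | Symbols sent to $R_z$ | $H(G)$ | $\kappa(g)$ |
|---|---|---|---|---|
| full | $B(m)$ | $e_0,\dots,e_m$ | $\{h:mh=0\}$ | $g/\gcd(g,m)$ |
| punctured | $B(m+1)$ | $e_1,\dots,e_{m+1}$ | $mG$ | $[g]_m$ |

The network $\mathcal N_1(m)$ has one full block with parameter $m$. The network $\mathcal N_2(m,w)$ has $w$ punctured blocks with parameter $m$. The network $\mathcal N_3(m_1,m_2)$ has two full blocks, with parameters $m_1$ and $m_2$.

Consider a block $B(M)$ of a star network, and a finite Abelian group $G$. The *view* $V(y)$ of $y\in G^{M+1}$ is the list of sums $\sum_{j\ne i}y_j$, taken over those $i$ for which $e_i$ is sent to $R_z$. The map $V$ is a homomorphism.

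**Lemma 3.2.** *Every element of $\ker V$ has the form $(y_0,h,\dots,h)$, and the values of $y_0$ that occur are exactly the elements of $H(G)$. The largest index of $H(G)$ in $G$, over Abelian groups $G$ of order $g$, is $\kappa(g)$.*

The next lemma replaces the explicit permutations of [6, Lemmas 4.2 and 5.2].

**Lemma 3.3.** *Let $K_1,\dots,K_w$ be finite sets with $\prod_l|K_l|\ge q$. Then $\prod_lK_l$ has a subset of size $q$ in which, for each $l$, every element of $K_l$ occurs as the $l$th coordinate at most $\lceil q/|K_l|\rceil$ times.*

### 3.1 Solvability conditions of star networks

We write $\kappa_l$ for the function $\kappa$ of the $l$th block.

**Theorem 3.4.** *A star network has a $\langle q,n\rangle$ solution if there are integers $g_1,\dots,g_w$ with*
$$q\le g_l\le n\quad(l=1,\dots,w),\qquad\prod_{l=1}^w\kappa_l(g_l)\ge q.\tag{2}$$
*If $n\le(1+c)q$, then this condition is also necessary.*

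*Proof.* Assume (2). For each $l$, choose an Abelian group $G_l$ of order $g_l$ in which the block's subgroup $H_l=H(G_l)$ has index $\kappa_l(g_l)$. Apply Lemma 3.3 to the sets $G_l/H_l$. Since $\lceil q/\kappa_l(g_l)\rceil\le|H_l|$, there are injections $\pi_0^{(l)}$ from the message alphabet to $G_l$ such that
$$z\longmapsto\big(\pi_0^{(l)}(z)+H_l\big)_{l=1}^w\tag{3}$$
is injective.

Embed the private messages of block $l$ in $G_l$ arbitrarily, and let each coded edge carry the sum of its embedded inputs. The receivers inside the blocks decode by subtraction. By Lemma 3.2, $R_z$ can compute the cosets in (3), and hence $z$.

Conversely, consider a solution with $n\le(1+c)q$, and apply Lemma 2.2 to each block. Fix one block $B(M)$, and suppose $\pi_0(z')-\pi_0(z)\in H(G)$. We will find private inputs for $z$ and for $z'$ under which this block sends the same symbols to $R_z$.

By Lemma 3.2, there is an $h$ with
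$$(\pi_0(z')-\pi_0(z),h,\dots,h)\in\ker V.\tag{4}$$
Let $U_i$ be the set of elements of $G$ with exactly one preimage under $\sigma_i$. Since $\sigma_i$ is onto, $|G\setminus U_i|\le n-|G|\le0.01q$. Put $y_0=\pi_0(z)$ and choose $s\in y_0+U_0$. For $i\ge1$, the set
$$\{y\in G:\ y\in\pi_i(Y_i),\ \ y+h\in\pi_i(Y_i),\ \ s-y\in U_i\}$$
omits at most $0.05q$ elements of $G$. By Remark 1.2, we can choose $y_i$ in the $i$th set so that $y_0+y_1+\dots+y_M=s$.

Use the private inputs $\pi_i^{-1}(y_i)$ with $z$, and $\pi_i^{-1}(y_i+h)$ with $z'$. Equation (1) applies to both input tuples. By (4), each symbol $e_i$ sent to $R_z$ satisfies $\sigma_i(e_i)=s-y_i$ for both tuples. Since $s-y_i\in U_i$, the symbol $e_i$ itself is the same for both.

Different blocks have disjoint private messages. So if $z$ and $z'$ have the same image under (3), then $R_z$ can be given identical inputs for $z$ and $z'$. Hence (3) is injective, and Lemma 3.2 gives (2) with $g_l=|G_l|$. ∎

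### 3.2 Error probability of star networks

**Theorem 3.5.** *For each star network there is a constant $C$ with the following property. If a $\langle q,q\rangle$ code has error probability $\epsilon\le1/C$, then there are positive integers $g_1,\dots,g_w$ with*
$$|g_l-q|\le C\epsilon q\quad(l=1,\dots,w),\qquad\prod_{l=1}^w\kappa_l(g_l)\ge(1-C\epsilon)q.$$

*Proof.* Apply Lemma 2.1 to each block, and let $g_l$ be the order of the resulting group $G_l$. In each block, the sum $\sum_{j\ne i}\pi_j(x_j)$ is within $O(\epsilon)$ of uniform. So with probability $1-O(\epsilon)$ it has exactly one preimage under $\sigma_i$, and that preimage is $e_i$. Therefore $z$ can be guessed with probability $1-O(\epsilon)$ from the views $V(\pi_0(z),\pi_1(x_1),\dots,\pi_M(x_M))$ of the blocks.

Replace the images $\pi_j(x_j)$ of the private messages by independent uniform group elements. This changes the success probability by $O(\epsilon)$. By Lemma 3.2, the conditional distribution of the views, given $z$, now depends only on the tuple of cosets (3).

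For each such tuple, the probabilities of guessing the various $z$ that produce it sum to at most $1$. There are at most $\prod_l\kappa_l(g_l)$ tuples, so the success probability is at most $\prod_l\kappa_l(g_l)/q$. ∎

## 4 The networks $\mathcal N_1$, $\mathcal N_2$, $\mathcal N_3$, and $\mathcal N_4$

### 4.1 Solvability conditions of $\mathcal N_1$, $\mathcal N_2$, and $\mathcal N_3$

Part (a) of the next theorem is known [6, Lemmas 3.2 and 3.3].

**Theorem 4.1.** *Let $m,m_1,m_2\ge2$ and $w,q\ge1$. Then*

*(a) $q\in S(\mathcal N_1(m))$ if and only if $\gcd(q,m)=1$;*

*(b) $q\in S(\mathcal N_2(m,w))$ if and only if $[q]_m^w\ge q$;*

*(c) $q\in S(\mathcal N_3(m_1,m_2))$ if and only if $\gcd(q,m_1)\gcd(q,m_2)\le q$.*

*Proof.* Take $n=q$ in Theorem 3.4. ∎

### 4.2 Spare symbols for $\mathcal N_2(m,w)$

**Lemma 4.2.** *Let $\mathcal N=\mathcal N_2(m,w)$.*

*(a) For any positive integers $g_1,\dots,g_w$, there is an $s\in S(\mathcal N)$ with*
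$$\min\Big\{g_1,\dots,g_w,\prod_l[g_l]_m\Big\}\le s\le\max_lg_l.$$

*(b) If $w\ge2$, then $d^+(\mathcal N,q)=O(q^{1/w})$. If $m$ is not a prime power, then $d^+(\mathcal N,q)=o(q)$.*

*(c) If $p$ is a prime factor of $m$, $j\ge0$, and $1\le t\le2^{m+1}$, then $\mathcal N$ has a $\langle tp^j,2tp^j\rangle$ solution.*

**Theorem 4.3.** *Let $m,q\ge2$ and $w\ge1$, and let $\mathcal N=\mathcal N_2(m,w)$. Then*
$$\min\{d^+(\mathcal N,q),\,cq\}\ \le\ r(\mathcal N,q)\ \le\ \min\{d^+(\mathcal N,q),\,3q\}.$$
*In particular, $r(\mathcal N,q)=d^+(\mathcal N,q)$ whenever $d^+(\mathcal N,q)\le cq$. If $w\ge2$, or if $m$ is not a prime power, then this equality holds for all sufficiently large $q$.*

*Proof.* Suppose $r=r(\mathcal N,q)\le cq$. Theorem 3.4 gives integers $g_l$ between $q$ and $q+r$ with $\prod_l[g_l]_m\ge q$. By Lemma 4.2(a), some solvable size lies between $q$ and $q+r$, so $r\ge d^+$. This proves the lower bound.

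Rounding up gives $r\le d^+$. Next, take a prime $p\mid m$, choose $j$ with $p^j<q\le p^{j+1}$, and put $t=\lceil q/p^j\rceil\le p$. Then $q\le tp^j<2q$, so Lemma 4.2(c) gives $r\le3q$. The last assertion follows from Lemma 4.2(b). ∎

For example, $\mathcal N_2(2,1)$ needs no spare symbols at size $2^j$, but needs $\Omega(2^j)$ of them at size $2^j+1$.

**Remark 4.4.** The last assertion of Theorem 4.3 fails when $w=1$ and $m$ is a power of an odd prime $p$. At $q=(p+1)p^j$, Lemma 4.2(c) uses $2(p+1)p^j$ edge symbols. This is less than the next solvable size $p^{j+2}$.

**Example 4.5.** The network $\mathcal N_2(5,1)$ has a $\langle2,3\rangle$ solution. Let $z,x_1,\dots,x_6\in\{0,1\}$, let $k$ be the integer $x_1+\dots+x_6$, and let
$$(h(0),\dots,h(6))=(0,1,2,1,2,0,1).$$
Send the following elements of $\mathbf Z_3$:
$$e=z+h(k),\qquad e_0=h(k),\qquad e_i=z+h(k-x_i)\quad(i=1,\dots,6).$$
Then $z=e-e_0$, and $x_i=0$ exactly when $e=e_i$. The multiset received by $R_z$ is as follows, with exponents denoting multiplicities.

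| | $k=0,6$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|---|
| $z=0$ | $0^6$ | $0^11^5$ | $1^22^4$ | $1^32^3$ | $1^42^2$ | $0^12^5$ |
| $z=1$ | $1^6$ | $1^12^5$ | $0^42^2$ | $0^32^3$ | $0^22^4$ | $0^51^1$ |

The rows are disjoint, so $R_z$ can decode. Taking products gives a $\langle2\cdot5^j,3\cdot5^j\rangle$ solution for every $j$, although no solvable size lies between these two numbers. Hence $c<1/2$.

### 4.3 Error probability of $\mathcal N_1$, $\mathcal N_2$, and $\mathcal N_3$

**Theorem 4.6.** *Let $\mathcal N$ be one of $\mathcal N_1(m)$, $\mathcal N_2(m,w)$, or $\mathcal N_3(m_1,m_2)$. Then for all $q\ge2$, with constants depending only on $\mathcal N$,*
$$\varepsilon(\mathcal N,q)=\Theta\big(d(\mathcal N,q)/q\big).$$

*Proof.* Abbreviate the two quantities as $\varepsilon$ and $d$. Let $s$ be a solvable size with $|s-q|=d$, and let $L$ be the total number of messages and coded edges. Take the $\langle s,s\rangle$ solution constructed in Theorem 3.4. In it, every edge symbol is uniformly distributed.

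If $s\le q$, use this solution on a subalphabet of size $s$. An error requires some message to fall outside the subalphabet, so $\varepsilon\le Ld/q$.

If $s>q$, keep $q$ of the $s$ symbols, and replace a discarded symbol arbitrarily whenever the solution calls for one. At least $(1-Ld/s)$ of the original message tuples involve no discarded symbol, either as a message or on an edge. These tuples are still decoded correctly, and the total number of tuples has decreased. So again $\varepsilon\le Ld/q$.

For the lower bound, let $C$ be as in Theorem 3.5. Since $d<q$, we may assume $\varepsilon\le1/C$. For $\mathcal N_2(m,w)$, Theorem 3.5 and Lemma 4.2(a) give $d\le C\varepsilon q$.

For $\mathcal N_1(m_1)$ and $\mathcal N_3(m_1,m_2)$, every size congruent to $1$ modulo $m_1$ is solvable, so $d\le m_1$. If $C\varepsilon q<1$, then integrality in Theorem 3.5 forces $g_l=q$ and $\prod_l\kappa_l(q)\ge q$, so $d=0$. In either case $d\le m_1C\varepsilon q$. ∎

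**Corollary 4.7.** *The least error probability of a $(k,k)$ code for $\mathcal N_2(2,1)$ over a ternary alphabet is $\Theta(\|k\log_23\|)$.*

*Proof.* The solvable sizes are the powers of $2$, and
$$\min_{a\ge0}\frac{|2^a-3^k|}{3^k}=\min_{a\ge0}\big|2^{a-k\log_23}-1\big|=\Theta(\|k\log_23\|).\tag{5}$$
Apply Theorem 4.6. ∎

### 4.4 The network $\mathcal N_4(m)$

Let $m=\prod_ip_i^{\gamma_i}$ be a prime factorization, and let $f(m)=\prod_ip_i^{\gamma_i-1}$. The network $\mathcal N_4(m)$ of [6, Eq. (7)] is the disjoint union of:

- $\mathcal N_1(p)$, for each prime $p<f(m)$ not dividing $m$;
- $\mathcal N_2(p_i^{\gamma_i},m/p_i^{\gamma_i})$, for each $i$;
- $\mathcal N_3(p_i,g(m,i))$, for each $i$ with $\gamma_i>1$.

Here $g(m,i)$ is $p_i^{\gamma_i-1}$ times the product, over $j\ne i$, of the least power of $p_j$ that is at least $f(m)$.

**Corollary 4.8.** *A size $q\ge2$ is solvable for $\mathcal N_4(m)$ if and only if*

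1. *every prime factor of $q$ less than $f(m)$ divides $m$;*
2. *$[q]_{p_i}\ge q^{\,p_i^{\gamma_i}/m}$ for each $i$; and*
3. *$p_i\gcd(q,g(m,i))\le q$ for each $i$ with $\gamma_i>1$.*

*If $m$ is not a prime power, then for all sufficiently large $q$, the number $r(\mathcal N_4(m),q)$ is the maximum of $d^+(\mathcal N,q)$ over the components $\mathcal N$.*

*Proof.* The first assertion is Theorem 4.1 applied to each component, noting that condition 2 implies $p_i\mid q$. For the second, it suffices that $r=d^+$ on each component for large $q$. This holds for the $\mathcal N_2$ components by Theorem 4.3. It holds for the other components because they have $d^+\le1$. ∎

For example, the nontrivial solvable sizes of $\mathcal N_4(6)$ begin $6,36,72,216,432$.

## 5 The network $\mathcal N_5(k,w)$

In this section $p_1<\dots<p_k$ are the first $k$ primes, and $\mathcal N_5(k,w)$ is the disjoint union of $\mathcal N_2(p_1,w),\dots,\mathcal N_2(p_k,w)$. Put $S_j=S(\mathcal N_2(p_j,w))$ and
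$$D(q)=\max_jd(\mathcal N_2(p_j,w),q),\qquad D^+(q)=\max_jd^+(\mathcal N_2(p_j,w),q).$$
Then $D(q)\le D^+(q)=O(q)$. Write $r(q)$ and $\varepsilon(q)$ for the values of $r$ and $\varepsilon$ on $\mathcal N_5(k,w)$. Remark 1.1 and Theorems 4.3 and 4.6 give
$$r(q)=\Theta(D^+(q)),\qquad q\,\varepsilon(q)=\Theta(D(q)).\tag{6}$$

### 5.1 Solvability and capacity of $\mathcal N_5(k,w)$

**Theorem 5.1.** *If $k\ge\max\{w,2\}$, then $\mathcal N_5(k,w)$ has capacity one and has no solvable size $q\ge2$.*

*Proof.* If $q$ lies in every $S_j$, then $q\ge\prod_j[q]_{p_j}\ge q^{k/w}\ge q$. Equality forces $[q]_2=q^{1/w}=[q]_3$, so $q=1$.

Each component has capacity one [6, Lemma 4.7]. By Theorem 4.3, the union has a binary $(b,b+2)$ solution for every $b\ge1$. So its capacity is also one. ∎

### 5.2 Spare symbols and error probability of $\mathcal N_5(k,w)$

The next lemma follows from Theorem 1.4. Its two-variable case is a consequence of Ridout's theorem [17].

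**Lemma 5.2.** *Let $k\ge2$ and $\eta>0$. There is a $\beta>0$ such that all positive integers $g_1,\dots,g_k$, not all equal, satisfy*
$$\Big(\max_jg_j\Big)^{1+\eta}\Big(\max_{i,j}|g_i-g_j|\Big)^{k-1}\ge\beta\prod_j[g_j]_{p_j}.$$

**Theorem 5.3.** *Let $k\ge w\ge2$, and let $F(q)$ be either $r(q)$ or $q\,\varepsilon(q)$ for the network $\mathcal N_5(k,w)$. Then*
$$\liminf_{q\to\infty}\frac{\log F(q)}{\log q}=\frac{k-w}{w(k-1)},\qquad\limsup_{q\to\infty}\frac{\log F(q)}{\log q}=\frac1w.$$

*Proof.* Put $\theta=\frac{k-w}{w(k-1)}$, so that $(k-1)\theta=k/w-1$ and $\theta<1/w$. By (6), it suffices to prove the lower bounds for $D$ and the upper bounds for $D^+$.

*The upper limit.* Lemma 4.2(b) gives $D^+(q)=O(q^{1/w})$. On the other hand, every element of $S_1$ that is at least $2^{aw}$ is divisible by $2^a$. Hence $D(2^{aw}+2^{a-1})\ge2^{a-1}$ for all $a\ge1$.

*The lower limit is at least $\theta$.* Let $q$ be large, and let $g_j\in S_j$ be nearest to $q$. Then $q/2\le g_j\le2q$ and $|g_i-g_j|\le2D(q)$. By Theorem 5.1, the $g_j$ are not all equal. For each fixed $\eta>0$, Lemma 5.2 gives
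$$q^{1+\eta}D(q)^{k-1}=\Omega(q^{k/w}).$$
So $D(q)=\Omega(q^{\theta-\eta})$.

*The lower limit is at most $\theta$.* Let $N$ be large, and let $Q_j$ be the least power of $p_j$ with $Q_j\ge N^{1/w}$. Put $P=p_1\cdots p_k$ and $R=2PN^\theta$. The lattice $\prod_jQ_j\mathbf Z$ has determinant at most $PN^{k/w}$. The compact symmetric convex body
$$|g_1|\le N/2,\qquad|g_j-g_1|\le R\quad(j=2,\dots,k)$$
has volume $N(2R)^{k-1}\ge2^kPN^{k/w}$. By Minkowski's convex body theorem, it contains a nonzero lattice point $(g_1,\dots,g_k)$.

Some coordinate has absolute value at least $N^{1/w}$, which exceeds $2R$ for large $N$. So all coordinates are nonzero and have the same sign, and we may take them to be positive. Then
$$N^{1/w}\le g_j\le N\le[g_j]_{p_j}^w,$$
so $g_j\in S_j$. With $q=\min_jg_j$, we obtain $D^+(q)\le2R$ and $\max_jg_j\le2q$. Also $q\to\infty$ as $N\to\infty$.

The $g_j$ are again not all equal. Lemma 5.2 gives $q^{1+\eta}N^{k/w-1}=\Omega(N^{k/w})$, that is, $N=O(q^{1+\eta})$. Therefore $D^+(q)=O(q^{\theta(1+\eta)})$ for infinitely many $q$. Since $\eta>0$ is arbitrary, the proof is complete. ∎

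For example, $\mathcal N_2(2,2)\cup\mathcal N_2(3,2)\cup\mathcal N_2(5,2)$ needs between $q^{1/4-o(1)}$ and $O(q^{1/2})$ spare symbols, and neither exponent can be improved.

When $w=1$, the overhead is much larger. Let $\mu$ be the irrationality exponent of $\log_23$, so that
$$\mu-1=\limsup_{b\to\infty}\frac{\log(1/\|b\log_23\|)}{\log b}.$$
Dirichlet's theorem gives $\mu\ge2$. Baker's theorem [1, Theorem 3.1] gives $\|b\log_23\|\ge b^{-O(1)}$ for $b\ge2$, so $\mu$ is finite.

**Theorem 5.4.** *For the network $\mathcal N_5(2,1)=\mathcal N_2(2,1)\cup\mathcal N_2(3,1)$,*
$$\limsup_{q\to\infty}\frac{\log(1/\varepsilon(q))}{\log\log q}=\limsup_{q\to\infty}\frac{\log(q/r(q))}{\log\log q}=\mu-1.$$

*Proof.* Given a large $q$, let $3^b$ be a nearest power of $3$. Then $3^b=\Theta(q)$, and some power of $2$ lies within $2D(q)$ of $3^b$. By (5), $D(q)/q=\Omega(\|b\log_23\|)$.

Conversely, given a large $b$, let $2^a$ be a power of $2$ nearest to $3^b$, and put $q=\min\{2^a,3^b\}$. By (5), $D^+(q)/q=O(\|b\log_23\|)$.

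In both cases $\log\log q=\log b+O(1)$. The result now follows from (6) and $D\le D^+$. ∎

## 6 Open Questions

1. What is the supremum of the constants $c$ for which Theorem 3.4 holds? It is positive and at most $1/2$.
2. Is rounding up to a power of $2$ optimal for $\mathcal N_2(2,1)$ at every size? Theorem 4.3 and Remark 4.4 decide whether rounding up is eventually optimal for every $\mathcal N_2(m,w)$, except when $w=1$ and $m$ is a power of $2$.
3. Which real numbers occur as $\liminf\log r(\mathcal N,q)/\log q$ for an unsolvable network $\mathcal N$ of capacity one?

## Appendix: Proofs of Lemmas

### A.1 Proofs of Lemmas in Section 2

**Proof of Lemma 2.1.** Constants depend only on $m$, and $\epsilon$ is small in terms of $m$. For random variables, $U\approx V$ means $\Pr[U\ne V]=O(\epsilon)$. *Nearly uniform* means within total variation distance $O(\epsilon)$ of uniform. Let $x$ be the random message tuple, and let $x_{-i}$ be $x$ with $x_i$ deleted.

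*Step 1: Changing one input permutes the values of $e$.*

For fixed $x_{-i}$, the map $x_i\mapsto e$ is injective on the set where $R_i$ decodes correctly. Extend this restriction to a permutation $L_{i,x_{-i}}$ of $A$. Then
$$e\approx L_{i,x_{-i}}(x_i),\quad\text{so }(x_{-i},e)\text{ is nearly uniform.}\tag{7}$$

A map from $A$ to itself omits at least as many values as it takes more than once. The message $x_i$ is uniform and independent of $e_i$, and it is omitted by $\psi_i(\cdot,e_i)$ with probability at most $\epsilon$. So with probability at least $1-2\epsilon$, the symbol $e$ is the only preimage of $x_i$ under $\psi_i(\cdot,e_i)$. Hence $e\approx F_{x_i}(e_i)$ for some maps $F_t:A\to A$.

By (7) for an index other than $i$, the pair $(x_i,F_{x_i}(e_i))$ is nearly uniform. So on average over $t$, the map $F_t$ omits $O(\epsilon q)$ values, and therefore takes $O(\epsilon q)$ values more than once. Let $Q_{i,t}$ be a permutation that agrees with $F_t$ on its singleton fibers. Near uniformity of the same pair then gives
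$$e\approx Q_{i,x_i}(e_i).\tag{8}$$

Let $x'$ be an independent copy of $x$. For a set $J$ of indices, let $x^J$ agree with $x'$ on $J$ and with $x$ elsewhere. Define the independent random permutations $T_i=Q_{i,x_i'}Q_{i,x_i}^{-1}$. Since $e_i$ does not depend on the $i$th input, (8) gives
$$e(x^{J\cup\{i\}})\approx T_i\,e(x^J)\qquad(i\notin J).\tag{9}$$

Let $a$ be uniform on $A$ and independent of $x$ and $x'$. Since $m\ge2$, there is an index different from any given $i$ and $j$. By (7) for that index, $(e(x^J),T_i,T_j)$ is within $O(\epsilon)$ of $(a,T_i,T_j)$ in distribution.

Now compute $e(x^{\{i,j\}})$ from $e(x)$ in both orders using (9). Note also that $(e(x),e(x^{\{i\}}))$ is nearly uniform by (7). These two observations give
$$T_iT_ja\approx T_jT_ia\quad(i\ne j),\qquad(a,T_ia)\text{ is nearly uniform on }A^2.\tag{10}$$
Let $\delta=O(\epsilon)$ bound all the error probabilities and distances in (10).

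*Step 2: Permutations that nearly commute with $T_0$.*

Let $\rho(P,P')=\Pr_a[Pa\ne P'a]$, a bi-invariant metric on the permutations of $A$. Put $\Delta(P)=\mathbf E\,\rho(PT_0,T_0P)$. Then
$$\Delta(PP')\le\Delta(P)+\Delta(P'),\qquad\Delta(P^{-1})=\Delta(P),\qquad\mathbf E\,\Delta(T_i)\le\delta\quad(i\ge1).$$

Suppose $P$ fixes a proportion $f$ of $A$. By (10), with probability at least $f(1-f)-\delta$, it fixes $a$ but not $T_0a$. In that event $PT_0a\ne T_0Pa$. So $f(1-f)\le\Delta(P)+\delta$. Applying this to $P^{-1}P'$ gives
$$\min\{\rho(P,P'),\,1-\rho(P,P')\}\le2\big(\Delta(P)+\Delta(P')+\delta\big).\tag{11}$$

Let $K(\eta)=\{P:\Delta(P)\le\eta\}$. We claim that if $P_1,\dots,P_N\in K(\eta)$ have pairwise distances at least $1/2$, then
$$N\big(1-4(\eta+\delta)\big)\le q.\tag{12}$$
By (10) and maximal coupling conditional on $a$, there is a uniform $a'$, independent of $a$, with $\Pr[a'\ne T_0a]\le\delta$. Let $\Gamma_k$ be the set of pairs $(u,P_ku)$ for which
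$$\Pr[P_ka'\ne T_0P_ku\mid a=u]<1/4.$$
The average of this probability over $u$ is at most $\eta+\delta$. So $|\Gamma_k|\ge(1-4(\eta+\delta))q$. If $\Gamma_k$ and $\Gamma_l$ share a pair, then $\rho(P_k,P_l)<1/2$, because $a'$ is uniform given $a$. Thus the $\Gamma_k$ are disjoint subsets of $A^2$, which proves (12).

*Step 3: The group.*

Put $\eta_0=10^{-3}$, and assume $20\delta\le\eta_0$. By (11), distances within $K(3\eta_0)$ are at most $0.02$ or at least $0.98$. So $\rho<1/2$ defines an equivalence relation $\sim$ on $K(3\eta_0)$. By (12), it has at most $1.1q$ classes.

Let $Z\subseteq K(10\delta)$ contain one element from each class that meets $K(10\delta)$. By Markov's inequality, $T_1\in K(10\delta)$ with probability at least $0.9$. So $(a,T_1a)$ lies on the graph of a member of $Z$ with probability at least $0.9\cdot0.98$. These graphs cover at most $|Z|q$ pairs, so (10) gives $|Z|\ge0.8q$.

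Let $P\in K(2\eta_0)$. Each of $Z$ and $PZ$ consists of at least $0.8q$ inequivalent elements of $K(3\eta_0)$. Hence $PR\sim R'$ for some $R,R'\in Z$, and so
$$P\sim R'R^{-1}\in K(20\delta).\tag{13}$$

Let $G$ be the set of classes that meet $K(\eta_0)$. Multiply two classes by composing representatives from $K(\eta_0)$. By (13), the product lies in $G$. By bi-invariance, changing representatives moves the composition by at most $0.04$, so the product is well defined. Likewise, both bracketings of a triple product give the class of the composition of the three representatives. The identity and inverses are inherited from the permutations. So $G$ is a group.

By (13), each $g\in G$ has a representative $P_g\in K(20\delta)$. Then (12) and (11) give
$$|G|\le(1+O(\epsilon))q,\qquad\rho(P_gP_h,P_{gh})=O(\epsilon)\quad(g,h\in G).\tag{14}$$
For $i\ge1$, let $\gamma_i$ be the class of $T_i$ if $T_i\in K(\eta_0)$, and the identity otherwise. The second case has probability at most $\delta/\eta_0$. Averaging (11) in the first case gives
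$$T_ia\approx P_{\gamma_i}a.\tag{15}$$

*Step 4: Labeling the symbols.*

By (10) and (15), the set $\{P_gu:g\in G\}$ omits $O(\epsilon q)$ elements of $A$, on average over $u$. Let $h$ be uniform on $G$ and independent of the other variables. By averaging and (14), there is a $u$ such that $\omega(g)=P_gu$ defines an $O(\epsilon)$-bijection $G\to A$ with
$$P_{\gamma_i}\omega(h)\approx\omega(\gamma_ih)\qquad(i\ge1).$$
In particular, $\big||G|-q\big|=O(\epsilon q)$.

Choose $\sigma:A\to G$ so that $\omega\sigma$ is the identity on $\omega(G)$. Then $\sigma$ is an $O(\epsilon)$-bijection and $\sigma\omega(h)\approx h$. Since $\gamma_ih$ is uniform,
$$\sigma(P_{\gamma_i}\omega(h))\approx\gamma_ih\approx\gamma_i\,\sigma(\omega(h)).$$
Since $\omega(h)$ is nearly uniform, (15) now gives
$$\sigma(T_ia)\approx\gamma_i\,\sigma(a)\qquad(i\ge1).\tag{16}$$

By (10) and (16), the independent variables $\gamma_1$ and $\gamma_2$ are nearly uniform on $G$, and
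$$\gamma_1\gamma_2\sigma(a)\approx\sigma(T_1T_2a)\approx\sigma(T_2T_1a)\approx\gamma_2\gamma_1\sigma(a).$$
In a non-Abelian group, at least half of the elements are non-central, and each of these commutes with at most half of the group. So $G$ is Abelian. We now write it additively.

*Step 5: Labeling the messages.*

Apply (9) and (16) for $i=1,\dots,m$ in turn. This gives
$$\sigma(e(x_0,x_1',\dots,x_m'))\approx\sigma(e(x))+\gamma_1+\dots+\gamma_m.$$
Fix a value of $x'$ for which this relation still holds with probability $1-O(\epsilon)$. The left side is then a function $\pi_0(x_0)$, and $-\gamma_i$ is a function $\pi_i(x_i)$. Thus $\sigma(e)\approx\sum_j\pi_j(x_j)$.

By (7), the variable $\pi_i(x_i)\approx\sigma(e)-\sum_{j\ne i}\pi_j(x_j)$ is nearly uniform on $G$. So $\pi_i$ is an $O(\epsilon)$-bijection. Finally, (8) gives
$$\sigma(Q_{i,x_i}(e_i))-\pi_i(x_i)\approx\sum_{j\ne i}\pi_j(x_j).$$
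Fix a value $t$ of $x_i$ for which this still holds with probability $1-O(\epsilon)$, and define $\sigma_i(b)=\sigma(Q_{i,t}(b))-\pi_i(t)$. This is an $O(\epsilon)$-bijection with the required property. ∎

**Proof of Lemma 2.2.** Put $r=n-q$. All constants in this proof are absolute, and $r/q$ is sufficiently small.

An *$i$-line* is a subset of $X^{m+1}$ on which $x_i$ varies and the other coordinates are fixed. Its points are indexed by their *positions* $x_i$. An *$(i,j)$-plane* is defined in the same way, with two coordinates varying. We begin with three facts.

(F1) *The symbol $e$ is injective on every line.* On an $i$-line, $e_i$ is constant and $x_i=\psi_i(e,e_i)$.

(F2) *Two $i$-lines with the same $e_i$ have the same $e$ at all but at most $r$ positions.* If $b$ is a value of $e_i$, then $\psi_i(\cdot,b)$ maps $E$ onto $X$. So at most $r$ elements $t$ have more than one preimage. Call these pairs $(b,t)$ *ambiguous*. An unambiguous pair $(e_i,x_i)$ determines $e$.

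(F3) *For $j\ne i$, the symbol $e_i$ is injective on every $j$-line.* Otherwise (F2) would give two points of a $j$-line with the same $e$, contrary to (F1). Consequently $x\mapsto(e_i,x_i)$ is injective on every $(i,j)$-plane.

*Step 1: One group serves all directions.*

Fix $x_3,\dots,x_m$, regard $X$ as a subset of $E$, and extend the edge functions arbitrarily. This gives an $\langle n,n\rangle$ code for $\mathcal N_0(2)$ with error probability at most $3r/n$.

Lemma 2.1, with $m=2$, gives an Abelian group $G$ of order $q+O(r)$ and a map $\sigma:E\to G$. All but $O(r)$ symbols lie in singleton fibers of $\sigma$. Call an $(i,j)$-plane *additive* if, for some maps $\alpha$ and $\beta$, we have $\sigma(e)=\alpha(x_i)+\beta(x_j)$ at all but $O(rq)$ of its points. Fixing a suitable $x_2\in X$ gives an additive $(0,1)$-plane.

We claim that for each $i$ there are maps $\alpha_i:X\to G$ and $\tau_i:E\to G$, and a set $W_i\subseteq E\times X$ of size $O(rq)$, such that for all $x\in X^{m+1}$,
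$$\sigma(e)=\alpha_i(x_i)+\tau_i(e_i)\qquad\text{whenever }(e_i,x_i)\notin W_i.\tag{17}$$

Suppose first that there is an additive $(i,j)$-plane. Put $\alpha_i=\alpha$. By (F3), we can choose $\tau_i$ so that $\tau_i(e_i)=\beta(x_j)$ on that plane. The points of the plane at which additivity holds give $q^2-O(rq)$ distinct unambiguous pairs $(e_i,x_i)$. Let $W_i$ consist of all other pairs. An unambiguous pair determines $e$ throughout $X^{m+1}$, so (17) holds.

This proves the claim for $i=0$. By (17) and (F3), every $(0,i)$-plane is then additive, because $e_0$ depends only on $x_i$ there. So the claim holds for every $i$. Each direction is reached in at most two steps, so the constants do not depend on $m$.

*Step 2: Levels of lines.*

Call $x$ *$i$-regular* if $(e_i,x_i)\notin W_i$, and define
$$\lambda(x)=\sigma(e(x))-\sum_j\alpha_j(x_j).$$
By (17), two $i$-regular points on the same $i$-line have the same $\lambda$.

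Let $Y_i$ be the set of $t\in X$ such that $(b,t)\in W_i$ for at most $q/20$ symbols $b$. Then $|X\setminus Y_i|=O(r)$, so $|Y_i|\ge0.99q$. By (F3), if $j\ne i$ and a $j$-line has its $i$th coordinate in $Y_i$, then all but at most $q/20$ of its points are $i$-regular.

In any $(i,j)$-plane $\Pi$, all but $O(rq)$ points are both $i$-regular and $j$-regular. Compare two independent uniform points $(u,v)$ and $(u',v')$ of $\Pi$ through the point $(u',v)$. They have the same $\lambda$ with probability $1-O(r/q)$. So $\lambda$ takes a single value $\lambda(\Pi)$ at all but $O(rq)$ points of $\Pi$.

Say that a line has *level* $g$ if $\lambda=g$ at $0.9q$ or more of its points. We need two properties.

(L1) *If $i\ne j$ and $x_j\in Y_j$, then the $i$-line through $x$ has level $\lambda(\Pi)$, where $\Pi$ is the $(i,j)$-plane through $x$.* All but $O(r)\le q/20$ of the $j$-lines in $\Pi$ contain a $j$-regular point with $\lambda=\lambda(\Pi)$. All but at most $q/20$ of them meet the given $i$-line in a $j$-regular point.

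(L2) *Suppose two $i$-lines have levels and differ only in their $j$th coordinates, both of which lie in $Y_j$. Then their levels are equal.* At $0.7q$ or more positions, both points are $j$-regular and have $\lambda$ equal to the level of their line.

*Step 3: Correcting the labels.*

Fix an index $k$ and any $t\in X$. Consider the lines in directions $i\ne k$ that pass through a point with $x_k=t$ and $x_j\in Y_j$ for all $j\ne k$. Since $m\ge2$, there is an index $j\notin\{i,k\}$, so each such line has a level by (L1). By (L2), applied one coordinate at a time, the level does not depend on the point. By (L1), it does not depend on $i$. Call it $\lambda_k(t)$.

By (L2), $\lambda_k$ is constant on $Y_k$. This constant is the same for any two indices $k$ and $k'$. Indeed, for $i\notin\{k,k'\}$, both constants equal the level of an $i$-line through a point of $\prod_jY_j$. After adding the constant to $\alpha_0$ and subtracting it from $\tau_0$, we may assume it is zero. Define
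$$\pi_k=\alpha_k+\lambda_k.$$

Call an $i$-line *admissible* if $x_j\in Y_j$ for all but at most one $j\ne i$. Its level is $\sum_{j\ne i}\lambda_j(x_j)$, a sum with at most one nonzero term. So at $0.9q$ or more of its points,
$$\sigma(e)-\alpha_i(x_i)=\sum_{j\ne i}\pi_j(x_j).\tag{18}$$

Take two admissible $i$-lines with the same $e_i$. Since $0.2q+r<q$, (F2) gives a position at which both satisfy (18) and have the same $e$. So the right side of (18) is the same for both lines. This defines $\sigma_i(e_i)$ for admissible lines. Extending $\sigma_i$ arbitrarily to $E$ proves (1).

*Step 4: The order of $G$.*

Suppose $\pi_k(t)=\pi_k(t')$ with $t\ne t'$. Take two admissible lines that differ only in their $k$th coordinates, which are $t$ and $t'$. By (18), they have the same $\sigma(e)$ at $0.8q$ or more positions. By (F1), they have different $e$ at every position, and $e$ is injective on each line. So at least $0.8q$ symbols lie outside the singleton fibers of $\sigma$, a contradiction. Hence each $\pi_k$ is injective, and $|G|\ge q$.

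Each set $\pi_j(Y_j)$ now contains more than half of $G$. By Remark 1.2 and (1), each $\sigma_i$ is onto. Hence $|G|\le n$. ∎

### A.2 Proofs of Lemmas in Section 3

**Proof of Lemma 3.2.** Put $h=\sum_jy_j$. Then $V(y)=0$ exactly when $y_i=h$ for every $i$ such that $e_i$ is sent to $R_z$. For a full block, the kernel therefore consists of the tuples $(h,\dots,h)$ with $mh=0$. For a punctured block, it consists of the tuples $(-mh,h,\dots,h)$ with $h\in G$.

An Abelian group of order $g$ has a subgroup of order $\gcd(g,m)$, and this subgroup is annihilated by $m$. So for a full block the index is at most $g/\gcd(g,m)$. Equality holds for the cyclic group.

The quotient $G/mG$ is annihilated by $m$, so its order divides $[g]_m$. Equality holds when $G$ is a product of groups of prime order. ∎

**Proof of Lemma 3.3.** For a subset of size $q$, let $n_l(u)$ count its points with $l$th coordinate $u$. Choose the subset to minimize $\sum_{l,u}n_l(u)^2$.

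Suppose $n_l(u)\ge n_l(v)+2$. Then some point with $l$th coordinate $u$ can have that coordinate changed to $v$ without meeting another point of the subset. This leaves the counts in the other coordinates unchanged and decreases the sum, a contradiction. So for each $l$, the counts differ by at most one. ∎

### A.3 Proofs of Lemmas in Section 4

**Proof of Lemma 4.2.** We use Theorem 4.1(b) throughout.

(a) Let $g$ be one of the $g_l$ for which $[g]_m$ is largest, and put $s=\min\{g,[g]_m^w\}$. The stated bounds hold. If $s=g$, then $[s]_m^w\ge s$. Otherwise $[s]_m=s$. In both cases $s$ is solvable.

(b) Suppose $w\ge2$. Let $p\mid m$ be prime, and let $Q$ be the least power of $p$ with $Q^w\ge2q$. Then $Q=O(q^{1/w})$. For large $q$, the least multiple of $Q$ that is at least $q$ is at most $2q$, and is therefore solvable. So $d^+<Q$.

Now suppose $m$ has distinct prime factors $p$ and $p'$. Every $p^ap'^b$ with $a,b\ge0$ is solvable. Since $\log_pp'$ is irrational, for each $\delta>0$ finitely many of its positive multiples meet every interval of length $\delta$ modulo $1$. So for large $q$, some $p^ap'^b$ lies between $q$ and $p^\delta q$.

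(c) Identify the message alphabet with $G=\mathbf Z_p^j\times\mathbf Z_t$, and let every coded edge carry the sum of its inputs. Since $mG\subseteq\{0\}\times\mathbf Z_t$, Lemma 3.2 shows that $R_z$ can recover the $\mathbf Z_p^j$ component of $z$. The other component can be written with $m+1$ bits. Each of $e_1,\dots,e_{m+1}$ in the first block has $z$ among its inputs, so we can append one of these bits to each. This uses $2|G|$ edge symbols. ∎

### A.4 Proofs of Lemmas in Section 5

**Proof of Lemma 5.2.** Write $H=\max_jg_j$ and $R=\max_{i,j}|g_i-g_j|\ge1$. If the lemma fails, then there is a sequence of distinct tuples along which
$$\frac{HR^{k-1}}{\prod_j[g_j]_{p_j}}=o(H^{-\eta}).\tag{19}$$
Let $U\subseteq\mathbf Q^k$ be a subspace of least dimension $t$ that contains infinitely many of these tuples, and keep only the tuples in $U$. A basis of the lattice $U\cap\mathbf Z^k$ gives coordinates $y\in\mathbf Z^t$ with $\max_i|y_i|=\Theta(H)$. Each coordinate function $g_j$ is a nonzero linear form on $U$.

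At $\infty$, extend $g_1$ to a basis of the forms on $U$ by using some of the forms $g_j-g_1$. The product of the absolute values of these forms is at most $HR^{t-1}\le HR^{k-1}$.

At $p_j$, extend $g_j$ to a basis by using some of the other coordinate functions. They take integer values, so the product of the $p_j$-adic absolute values is at most $1/[g_j]_{p_j}$.

By (19), the product over all these places is $o(H^{-\eta})$. If $t\ge2$, then Theorem 1.4 puts infinitely many of the tuples in a proper subspace of $U$, contrary to the choice of $U$. If $t=1$, then the product is a positive constant times $|y|\prod_j|y|_{p_j}\ge1$, so it cannot tend to zero. ∎

## References

[1] A. Baker, *Transcendental Number Theory*, Cambridge University Press, 1975.

[2] A. Beimel and N. Livne, "On matroids and nonideal secret sharing," *IEEE Transactions on Information Theory*, vol. 54, 2008.

[3] Yu. Bilu, "The many faces of the subspace theorem," Séminaire Bourbaki, *Astérisque*, no. 317, 2008.

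[4] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *Journal of Computer and System Sciences*, vol. 47, 1993.

[5] Y. Bugeaud, J.-H. Evertse, and K. Győry, "$S$-parts of values of univariate polynomials, binary forms and decomposable forms at integral points," *Acta Arithmetica*, vol. 184, 2018.

[6] J. Connelly and K. Zeger, "A class of non-linearly solvable networks," arXiv:1601.03803. Numbering refers to the version of January 2016.

[7] J. Connelly and K. Zeger, "Capacity and achievable rate regions for linear network coding over ring alphabets," arXiv:1706.01152.

[8] N. Das and B. K. Rai, "Generalized Fano and non-Fano networks," arXiv:1609.05815.

[9] R. Dougherty, C. Freiling, and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Transactions on Information Theory*, vol. 51, 2005.

[10] R. Dougherty, C. Freiling, and K. Zeger, "Unachievability of network coding capacity," *IEEE Transactions on Information Theory*, vol. 52, 2006.

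[11] W. T. Gowers and J. Long, "Partial associativity and rough approximate groups," arXiv:1904.08732.

[12] G. Kun and A. Thom, "Inapproximability of actions and Kazhdan's property (T)," arXiv preprint, 2019.

[13] M. Langberg and M. Effros, "Network coding: Is zero error always possible?" arXiv:1102.3162.

[14] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461.

[15] F. Matúš, "Matroid representations by partitions," *Discrete Mathematics*, vol. 203, 1999.

[16] A. Rasala Lehman and E. Lehman, "Network coding: Does the model need tuning?" *ACM-SIAM Symposium on Discrete Algorithms*, 2005.

[17] D. Ridout, "Rational approximations to algebraic numbers," *Mathematika*, vol. 4, 1957.

[18] H. P. Schlickewei, "The $\mathfrak p$-adic Thue–Siegel–Roth–Schmidt theorem," *Archiv der Mathematik*, vol. 29, 1977.

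[19] M. Schwartz and M. Médard, "Quasi-linear network coding," arXiv:1405.2458.

[20] C. Yuan and H. Kan, "A characterization of solvability for a class of networks," *Science China Information Sciences*, vol. 55, 2012.

[21] "Char-$m$ networks and the inverse function method for network coding," arXiv:2612.39092.
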